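\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}

\title{Quantile optimization in general optimal transport:\\ sample complexity and a trichotomy of rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantile optimal transport, one couples two given distributions so as to minimize a quantile of the cost. Zhu and Ryzhov showed how to learn such a plan from samples when the target distribution is discrete, and doubted that general distributions could be handled. We determine the minimax sample complexity of this problem for every measurable cost, with no assumptions on the marginals. To come within $\eps$ of the quantile level and within $\delta\le\eps$ of the target in total variation, on the order of $\Lambda(1/\eps)/\delta^2$ samples are necessary and sufficient, where $\Lambda$ is a combinatorial parameter of the cost. There are no logarithmic factors. It follows that a nondegenerate cost has one of only three minimax rates: $N^{-1/2}$, $N^{-1/3}$, or no convergence at all. The optimal rate is attained by a single simulation-based procedure that needs only samplers for the two marginals. The same method gives the sample complexity of learning a mean-minimizing plan for every bounded cost.
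\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ and $Y$ have prescribed distributions $\mu$ and $\nu$, and let $c(X,Y)$ be the cost of pairing them. Optimal transport usually selects the joint distribution $\pi$ with the smallest expected cost. \citet{ZR26} study the objective
\begin{equation}\label{eq:obj}
t^*=\inf_\pi \Q^\alpha_\pi[c],\qquad \Q^\alpha_\pi[c]=\inf\{t:P_\pi(c(X,Y)\le t)\ge\alpha\}.
\end{equation}
For example, $X$ may be a customer, $Y$ a facility with a fixed share of the demand, and $t^*$ the shortest travel time that can be promised to $95\%$ of the customers. Typically $\mu$ is available only through samples, and the goal is a rule that assigns \emph{new} customers while respecting the shares.

Zhu and Ryzhov treat the semidiscrete case, where $Y$ takes $K$ values. They learn the quantile by sample average approximation (SAA), learn a randomized tie-breaking rule by stochastic approximation (SA), and report an $N^{-1/2}$ rate under density conditions, with constants that depend on the instance and grow with $K$. Their conclusion raises two issues. They consider it highly unlikely that optimal plans can be computed for general continuous distributions, and they suggest that randomized rules may help with other non-standard costs. Behind both is one question: for which costs can a transport plan be learned from samples, and how many samples does it take?

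We answer this question for all measurable costs. Call a learned rule successful if its $(\alpha-\eps)$-quantile is at most $t^*$ and the distribution of its output is within $\delta$ of $\nu$ in total variation. For small $\delta\le\eps$, and apart from a degenerate case, we prove that the sample size required for success, uniformly over the marginals, is of order
\[
\frac{\min\{K,\Lambda(\lceil1/\eps\rceil)\}}{\delta^2}.
\]
Here $K=\infty$ is allowed, and $\Lambda(L)$ is the size of the largest \emph{ladder} with $L$ levels, a triangular pattern in the cost defined in Section~\ref{sec:ladders}. The function $\Lambda$ can only be bounded, linear, or infinite. Hence, with $\delta=\eps$, the best possible error is of order $N^{-1/2}$, of order $N^{-1/3}$, or bounded away from zero. No cost has an intermediate rate.

For known marginals and $c(x,y)=x+y$, problem (\ref{eq:obj}) goes back to \citet{Ma81} and \citet{Ru82}; see \citet{LWWZ23} for more general risk measures. The statistical literature on transport plans, by contrast, concerns the expected value of particular costs, as in the work of \citet{HR21} and \citet{PDN23} on the squared distance. The closest formulation to ours is that of \citet{NG25}, who score a randomized rule by its optimality gap plus the Wasserstein distance between its output and the target. For $c(x,y)=\|x-y\|^p$ on $\R^d$, with both marginals sampled, they give an upper bound $N^{-1/(d+2p)}$ (up to logarithms) and a lower bound $N^{-1/\max\{d,2p\}}$. \citet{Ba26} studies feasibility alone, with a known source and a sampled target. We measure feasibility in total variation, which needs no geometry and equals the total overflow of the facilities' shares.

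Our analysis has three steps.
\begin{enumerate}
\item We show that every plan can be replaced by an almost equally good one whose density with respect to $\mu\otimes\nu$ has squared $L^2$ norm $\mathcal{O}(\Lambda)$. The statistical relevance of this norm is known: \citet{GNS26}, building on \citet{St23}, use it to bound the error of empirical regularized costs. Earlier constructions of nearly optimal plans with small norm, such as those of \citet{EN24}, rely on regularity of the cost and geometry of the marginals. Ours combines duality with the probabilistic deletion method \citep{AS16}, and needs neither.
\item We show that SAA followed by a tuning-free SA recursion competes with every plan of norm $R$, with error $\mathcal{O}(R/\sqrt N)$. This division of labor is that of Zhu and Ryzhov.
\item We show that a ladder forces any nearly optimal rule to be close to deterministic. Such a rule passes the uncertainty about $\mu$ on to its output, which gives a matching lower bound for all procedures.
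\end{enumerate}

In summary, we 1) characterize the sample complexity of quantile optimal transport for every cost (Theorem~\ref{thm:main}); 2) deduce the trichotomy of rates (Corollary~\ref{cor:tri}); 3) give the corresponding characterization for mean-minimizing plans (Theorem~\ref{thm:mean}); and 4) attain the quantile bound by a finite computation even when both marginals are continuous (Proposition~\ref{prop:sampled}). All three rates occur in geographical partitioning (Section~\ref{sec:app}).

\section{Modeling and analysis}\label{sec:model}

Let $\mathcal X,\mathcal Y$ be standard Borel spaces, let $c:\mathcal X\times\mathcal Y\to\R$ be measurable, and let $\Pi(\mu,\nu)$ be the set of joint distributions with marginals $\mu,\nu$. We write $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. An \emph{assignment rule} is a Markov kernel $\kappa$ from $\mathcal X$ to $\mathcal Y$. It induces the joint distribution $\mu\otimes\kappa$, whose second marginal is denoted by $\mu\kappa$. The symbols $P_\kappa,\E_\kappa,\Q_\kappa$ refer to this joint distribution, with $\kappa$ held fixed.

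A \emph{procedure} knows $c$, $\nu$ and the tolerances, observes independent samples $X^1,\dots,X^N$ from $\mu$, and returns a rule $\hat\kappa$. It may use additional randomness. Given $0<\eps<\alpha<1$, $\delta>0$ and $h\ge0$, it \emph{succeeds} if
\begin{equation}\label{eq:success}
\Q^{\alpha-\eps}_{\hat\kappa}[c]\le t^*+h\qquad\text{and}\qquad \TV(\mu\hat\kappa,\nu)\le\delta .
\end{equation}
The cost tolerance $h$ is optional, and $h=0$ is allowed throughout. The tolerance $\eps$ is placed on the level because quantiles can jump. When the optimal quantile is Lipschitz in the level, running a procedure at level $\alpha+\eps$ turns this into an $\mathcal O(\eps)$ error in the $\alpha$-quantile itself.

Let $N^*(\eps,\delta)$ be the smallest $N$ for which some procedure succeeds with probability at least $0.9$, for every $\mu$ and every $\nu$ supported on at most $K$ points. The value $K=\infty$ means that $\nu$ is unrestricted. We suppress the dependence on $c,\alpha,h,K$.

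Section~\ref{sec:ladders} states the main results. Section~\ref{sec:spread} proves the structural theorem behind the upper bounds, and Section~\ref{sec:hard} gives the tool behind the lower bounds.

\subsection{Characterization of the sample complexity}\label{sec:ladders}

A \emph{ladder with $L$ levels and gap $h$} is a list of pairs $(x_1,y_1),\dots,(x_m,y_m)$ with levels $r_1,\dots,r_m\in\{1,\dots,L\}$ such that, for some $t\in\R$,
\begin{equation}\label{eq:ladder}
c(x_i,y_i)\le t\ \text{ for all }i,\qquad c(x_i,y_j)>t+h\ \text{ whenever }i\ne j\text{ and }r_i\le r_j .
\end{equation}
In words, each customer can reach its own facility, and any other facility it can reach is on a strictly lower level. The $x_i$ are necessarily distinct, and so are the $y_i$. Let $\Lambda_h(L)\in\{1,2,\dots,\infty\}$ be the supremum of the sizes $m$ of such ladders, and let $\Lambda_h(\infty)=\sup_L\Lambda_h(L)$. For $h=0$, one-level ladders are the induced matchings of the bipartite graphs $\{c\le t\}$, and ladders with arbitrarily many levels are the uniquely restricted matchings of \citet{GHL01}.

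\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $c$ be any measurable cost, $h\ge0$, $1\le K\le\infty$, and $0<\delta\le\eps<\alpha<1$. Put $\Lambda=\min\{K,\Lambda_h(\lceil1/\eps\rceil)\}$. Then
\[
N^*(\eps,\delta)\le C\,\frac{\Lambda}{\delta^2}.
\]
If, in addition, $4\le\Lambda\le\infty$ and $\eps\le10^{-6}\min\{\alpha,1-\alpha\}$, then
\[
N^*(\eps,\delta)\ge\frac{\alpha^3}{C}\,\frac{\Lambda}{\delta^2}.
\]
\end{thm}

For the median and all upper quantiles, the two bounds differ by a universal factor. The proof, given in the Appendix, assembles the results of the following sections. To turn the theorem into rates, we need to know how $\Lambda_h$ can grow.

\begin{prop}\label{prop:growth}
For all positive integers $L,L'$, we have $\min\{L,\Lambda_h(\infty)\}\le\Lambda_h(L)\le\lceil L/L'\rceil\,\Lambda_h(L')$.
\end{prop}

\begin{proof}
A sublist of a ladder is a ladder, and levels may be relabeled in any order-preserving way. A ladder with at most $L$ pairs uses at most $L$ levels, which gives the first inequality. For the second, split the $L$ levels into $\lceil L/L'\rceil$ groups of at most $L'$.
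\end{proof}

\begin{corol}[Trichotomy]\label{cor:tri}
Fix $c,h,\alpha$, let $K=\infty$, and let $\eps_N=\inf\{\eps:N^*(\eps,\eps)\le N\}$ be the minimax error. Exactly one of the following holds as $N\to\infty$.
\begin{enumerate}
\item[(i)] $\Lambda_h(\infty)<\infty$. Then $\eps_N=\mathcal O(N^{-1/2})$, and $\eps_N\asymp N^{-1/2}$ if $\Lambda_h(\infty)\ge4$.
\item[(ii)] $\Lambda_h(1)<\infty=\Lambda_h(\infty)$. Then $\eps_N\asymp N^{-1/3}$.
\item[(iii)] $\Lambda_h(1)=\infty$. Then $\eps_N$ is bounded away from zero.
\end{enumerate}
\end{corol}

\begin{proof}
By Proposition~\ref{prop:growth}, $\Lambda_h(L)$ is eventually constant in case (i), lies between $L$ and $L\Lambda_h(1)$ in case (ii), and is infinite in case (iii). By Theorem~\ref{thm:main}, for small $\eps$ the quantity $N^*(\eps,\eps)$ is respectively $\mathcal O(\eps^{-2})$ (with a matching lower bound if $\Lambda_h(\infty)\ge4$), of order $\eps^{-3}$, and infinite.
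\end{proof}

We call a cost \emph{degenerate} if $\Lambda_h(\infty)\le3$. Constant costs, for which no samples are needed, are of this kind.

The slowdown in case (ii) comes from learning the plan, rather than the optimal value. Take $h=0$ and a finitely supported $\nu$. \citet{ZR26} show that
\[
\max_\pi P_\pi(c\le t)=\min_{A\subseteq\operatorname{supp}\nu}\ 1-\nu(A)+\mu\{x:c(x,y)\le t\text{ for some }y\in A\}.
\]
If the sets on the right shatter $x_1,\dots,x_m$, then these points belong to a one-level ladder. The VC inequality \citep[Thm.~8.3.23]{Ve18} thus shows that the plug-in estimate of this value has error $\mathcal O(\sqrt{\Lambda_0(1)/N})$, uniformly in $K$. Yet no procedure can implement that value at a rate faster than $N^{-1/3}$ uniformly in $K$.

Our method also covers the classical objective. Suppose that $c$ takes values in $[0,1]$. Define $N^*_{\rm mean}(\eps,\delta)$ as above, with $K=\infty$, replacing the first condition in (\ref{eq:success}) by $\E_{\hat\kappa}c\le\inf_\pi\E_\pi c+\eps$. For $\gamma>0$, let $D(\gamma)$ be the supremum of those $m$ for which there are pairs $(x_1,y_1),\dots,(x_m,y_m)$ with
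\begin{equation}\label{eq:margin}
\sum_i c(x_i,y_{\sigma(i)})\ge\sum_i c(x_i,y_i)+\gamma\,|\{i:\sigma(i)\ne i\}|\qquad\text{for every permutation }\sigma .
\end{equation}
This is cyclical monotonicity with a margin.

\begin{thm}\label{thm:mean}
There is a universal constant $C$ such that, for every measurable $c$ with values in $[0,1]$ and all $\eps\in(0,1)$, $\eta\in(0,\frac12]$ and $0<\delta\le10^{-6}\eta^2\eps$,
\[
\frac{\eta^2}{C}\,\frac{D((1+\eta)\eps)-6/\eta}{\delta^2}\le N^*_{\rm mean}(\eps,\delta)\le\frac{C}{\eta^2}\,\frac{D((1-\eta)\eps)}{\delta^2}.
\]
\end{thm}

The proof is also in the Appendix. There is no trichotomy for means, as we will see in Section~\ref{sec:app}.

\subsection{Main building block: spreading out a plan}\label{sec:spread}

A \emph{loss} is a measurable function $\ell:\mathcal X\times\mathcal Y\to[0,1]$. The losses relevant to quantiles are $\ell_t=1_{\{c>t\}}$. For $1\le R<\infty$, define
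\[
V_R(\ell;\mu,\nu)=\min\Big\{\int\ell q\,d(\mu\otimes\nu):\ q\cdot(\mu\otimes\nu)\in\Pi(\mu,\nu),\ \|q\|_{L^2(\mu\otimes\nu)}\le R\Big\},
\]
abbreviated as $V_R(\ell)$. This is the constrained form of quadratically regularized transport \citep{BSR18}. The feasible set contains $q\equiv1$ and is weakly compact, so the minimum is attained.

We will use the dual formula
\begin{equation}\label{eq:dual}
V_R(\ell)=\sup_{\phi\in L^2(\mu),\,\psi\in L^2(\nu)}\ \int\phi\,d\mu+\int\psi\,d\nu-R\,\|(\phi+\psi-\ell)_+\|_{L^2(\mu\otimes\nu)},
\end{equation}
where $\phi+\psi$ stands for $\phi(x)+\psi(y)$. To obtain it, apply the minimax theorem \citep{Si58} to $\int\phi\,d\mu+\int\psi\,d\nu+\int(\ell-\phi-\psi)q\,d(\mu\otimes\nu)$, with $q$ in the weakly compact convex set $\{q\ge0,\|q\|\le R\}$. This function is affine and continuous in each of $q$ and $(\phi,\psi)$. Maximizing first over $(\phi,\psi)$ enforces the marginals, while minimizing first over $q$ gives (\ref{eq:dual}).

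An optimal plan is often singular with respect to $\mu\otimes\nu$. The next lemma shows that, if it cannot be replaced by a plan of small norm, then there is a large finite obstruction.

\begin{lem}\label{lem:select}
Let $\ell,\ell'$ be losses, $\pi\in\Pi(\mu,\nu)$, $\eps>0$, $\eta\in(0,1)$, and let $m\ge1$ be an integer. Suppose that $V_R(\ell')>\E_\pi\ell+\eps$ for some $R\ge2\sqrt m/\eta$. Then there are $m+1$ pairs $(x_i,y_i)$ and real numbers $u_i$ such that
\begin{equation}\label{eq:select}
\ell'(x_i,y_j)>\ell(x_i,y_i)+u_j-u_i+(1-\eta)\eps\qquad\text{for all }i\ne j .
\end{equation}
\end{lem}

\begin{proof}
By (\ref{eq:dual}), there are real-valued measurable $\phi\in L^2(\mu)$ and $\psi\in L^2(\nu)$ such that $s=\phi+\psi-\ell$ and $s'=\phi+\psi-\ell'$ satisfy
\[
\int s\,d\pi>\eps+R\,\|s'_+\|,
\]
where the norm is that of $L^2(\mu\otimes\nu)$. Therefore $Z=\int_{\{s>\eps\}}s\,d\pi$ is finite and $Z>R\|s'_+\|$.

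Draw $2m$ independent pairs $(x_i,y_i)$ from the probability measure $Z^{-1}s\,1_{\{s>\eps\}}\,\pi$, and write $s_i=s(x_i,y_i)>\eps$. Call an ordered pair of distinct indices $(i,j)$ \emph{bad} if $s'(x_i,y_j)>\eta\sqrt{s_is_j}$. By Markov's inequality,
\[
P\big((i,j)\text{ is bad}\big)\le\E\,\frac{s'_+(x_i,y_j)^2}{\eta^2s_is_j}
\le\frac{1}{\eta^2Z^2}\iint s'_+(x,y')^2\,\pi(dx,dy)\,\pi(dx',dy')
=\frac{\|s'_+\|^2}{\eta^2Z^2}<\frac1{4m}.
\]
In the second step, the sampling weights cancel the denominator. The equality holds because $(x,y')$ has distribution $\mu\otimes\nu$ under $\pi\otimes\pi$.

The expected number of bad pairs is thus less than $m$. Fix an outcome with at most $m-1$ of them, and delete one index from each. At least $m+1$ indices remain. Put $u_i=\psi(y_i)-s_i/2$. For distinct remaining $i,j$,
\[
\ell'(x_i,y_j)\ge\phi(x_i)+\psi(y_j)-\eta\,\frac{s_i+s_j}2=\ell(x_i,y_i)+u_j-u_i+(1-\eta)\frac{s_i+s_j}{2},
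\]
which implies (\ref{eq:select}).
\end{proof}

\begin{thm}\label{thm:spread}
Let $\mu,\nu$ be arbitrary and let $\pi\in\Pi(\mu,\nu)$.
\begin{enumerate}
\item[(a)] If $R\ge4\sqrt{\Lambda_h(L)+1}$, then $V_R(\ell_{t+h})\le P_\pi(c>t)+2/L$ for every $t$.
\item[(b)] If $c$ takes values in $[0,1]$, $\eps>0$, $\eta\in(0,1)$ and $R\ge\frac2\eta\sqrt{D((1-\eta)\eps)}$, then $V_R(c)\le\E_\pi c+\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Suppose not. Apply Lemma~\ref{lem:select} with $\ell=\ell_t$, $\ell'=\ell_{t+h}$, $\eps=2/L$, $\eta=\frac12$ and $m=\Lambda_h(L)+1$. Since losses lie in $[0,1]$, (\ref{eq:select}) gives $u_j-u_i<1$ for all $i,j$. Hence
\[
r_i=1+\big\lfloor L(u_i-\min_k u_k)\big\rfloor\in\{1,\dots,L\}.
\]
If $i\ne j$ and $r_i\le r_j$, then $u_j-u_i>-1/L$, so (\ref{eq:select}) gives $\ell_{t+h}(x_i,y_j)>\ell_t(x_i,y_i)$. Both sides are binary, so $c(x_i,y_j)>t+h$ and $c(x_i,y_i)\le t$. Now discard one pair of maximal level. Every other pair can be compared with it, and therefore has cost at most $t$. We are left with a ladder of size $\Lambda_h(L)+1$, a contradiction.

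(b) Suppose not, and apply the lemma with $\ell=\ell'=c$ and $m=D((1-\eta)\eps)$. Sum (\ref{eq:select}) with $j=\sigma(i)$ over the indices moved by a permutation $\sigma$. The $u_i$ cancel, so $m+1$ pairs satisfy (\ref{eq:margin}) with $\gamma=(1-\eta)\eps$, a contradiction.
\end{proof}

Extracting induced matchings from a dual solution has a precedent in the work of \citet{GKK12} on sparsifying finite graphs. Here the dual solution also supplies the levels of the ladder.

\subsection{The cost of nearly deterministic rules}\label{sec:hard}

Both lower bounds use the same family of instances. Take distinct points $x_0,\dots,x_m$, distinct points $y_0,\dots,y_m$, and $w\in(0,1]$. The points $x_0,y_0$ are omitted if $w=1$. For a probability vector $v\in\R^m$, put
\begin{equation}\label{eq:family}
\mu_v=(1-w)\delta_{x_0}+w\sum_{i=1}^m v_i\delta_{x_i},\qquad
\nu=(1-w)\delta_{y_0}+\frac wm\sum_{i=1}^m\delta_{y_i},
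\end{equation}
where $\delta_x$ is a point mass. Let $\bar\mu$ be $\mu_v$ with $v$ uniform, and let $\diag(\kappa)=\frac1m\sum_{i=1}^m\kappa(x_i,\{y_i\})$. The following result is proved in the Appendix.

\begin{lem}\label{lem:diag}
Let $m\ge2$ and $\theta\in(0,1]$. For every procedure using $N\le m/\theta^2$ samples, there is a $v$ with $\TV(\mu_v,\bar\mu)\le2w\theta$ such that, with probability at least $\frac12$ when sampling from $\mu_v$,
\begin{equation}\label{eq:diag}
\TV(\mu_v\hat\kappa,\nu)\ge\frac{w\theta}{160}\Big(\diag(\hat\kappa)-\frac1m\Big).
\end{equation}
\end{lem}

On a ladder, the only cheap way to leave the diagonal is to move down a level. The marginals force this movement to be balanced by expensive upward moves, each of which recovers fewer than $L$ levels. A nearly optimal rule must therefore have $\diag(\hat\kappa)$ close to one, and the lemma then limits the accuracy of its marginal.

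\section{Algorithms and performance guarantees}\label{sec:alg}

Our procedure uses two independent samples of size $N$. The first selects a threshold $\hat t$ by SAA, and the second learns a rule for that threshold by SA. In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $\mathcal D=\{p\in L^2(\nu):p\ge0,\ \langle p,1\rangle=1\}$.

\subsection{Learning the optimal quantile}

Let $\mu^N$ be the empirical distribution of the first sample, and let $\hat V_R(\ell)=V_R(\ell;\mu^N,\nu)$. Explicitly,
\begin{equation}\label{eq:saa}
\hat V_R(\ell)=\min\Big\{\frac1N\sum_{n=1}^N\langle\ell(X^n,\cdot),p_n\rangle:\ p_n\in\mathcal D,\ \frac1N\sum_np_n=1,\ \frac1N\sum_n\|p_n\|^2\le R^2\Big\}.
\end{equation}
If sample points coincide, their $p_n$ can be averaged without loss, so the two definitions agree. The norm constraint prevents us from selecting a threshold that is attainable on the sample but cannot be implemented for new customers. The next result is proved in the Appendix.

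\begin{prop}\label{prop:saa}
For every loss $\ell$ and $R\ge3$,
\[
V_R(\ell)\le\E\hat V_R(\ell)\le V_{R/3}(\ell)+\frac R{\sqrt N}.
\]
Moreover, for $z>0$, each of the events $\pm(\hat V_R(\ell)-\E\hat V_R(\ell))\ge z$ has probability at most $e^{-2Nz^2}$.
\end{prop}

By the Cauchy--Schwarz inequality, $\hat V_R$ is $R$-Lipschitz on $L^2(\mu^N\otimes\nu)$. Thus $t\mapsto\hat V_R(\ell_t)$ is nonincreasing and right-continuous, with limits $1$ at $-\infty$ and $0$ at $+\infty$. For $\beta\in(0,1)$, we may therefore define
\begin{equation}\label{eq:that}
\hat t=\min\{t:\hat V_R(\ell_t)\le\beta\}.
\end{equation}
Monotonicity lets us control $\hat t$ without a union bound over thresholds.

\begin{prop}\label{prop:that}
Let $R\ge3$. Then $\E\big(V_R(\ell_{\hat t})-\beta\big)_+^2\le\frac1{2N}$. Furthermore, if $V_{R/3}(\ell_t)+R/\sqrt N+z\le\beta$ for some $z>0$, then $P(\hat t>t)\le e^{-2Nz^2}$.
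\end{prop}

\begin{proof}
We have $\hat t\le t$ if and only if $\hat V_R(\ell_t)\le\beta$, so the second claim follows from Proposition~\ref{prop:saa}. For the first, fix $z>0$ and let $T=\{t:V_R(\ell_t)>\beta+z\}$. The same proposition gives $P(\hat t\le t)\le e^{-2Nz^2}$ for every $t\in T$. If $T$ is nonempty, it is an increasing union of half-lines $(-\infty,t_j]$ with $t_j\in T$. Hence $P(\hat t\in T)\le e^{-2Nz^2}$, and we integrate this tail bound.
\end{proof}

\subsection{Learning the assignment rule}

Fix a loss $\ell$ and a level $\beta\in[0,1]$, and let $X^1,\dots,X^N$ now denote the second sample. We maintain a multiplier $\zeta^n\ge0$ for the constraint $\E_\kappa\ell\le\beta$, and a function $\psi^n$ on $\mathcal Y$ for the marginal constraint. Starting from $\zeta^0=0$ and $\psi^0=0$, let
\begin{align}
q^n(x,y)&=\tfrac12\big(\phi^n(x)-\zeta^{n-1}\ell(x,y)-\psi^{n-1}(y)\big)_+,\label{eq:sa1}\\
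\psi^n&=\psi^{n-1}+q^n(X^n,\cdot)-1,\label{eq:sa2}\\
\zeta^n&=\big(\zeta^{n-1}+\langle\ell(X^n,\cdot),q^n(X^n,\cdot)\rangle-\beta\big)_+,\label{eq:sa3}
\end{align}
where $\phi^n(x)$ is the unique number for which $\langle q^n(x,\cdot),1\rangle=1$. By induction, all these quantities are measurable and bounded for each $n$. The output is the average
\[
\hat\kappa(x,dy)=\frac1N\sum_{n=1}^Nq^n(x,y)\,\nu(dy).
\]
There is no stepsize or regularization parameter to choose. The recursion is an instance of the drift-plus-penalty method \citep{Ne10}, which is related to the approachability theorem of \citet{Bl56}. Quadratic objectives were also used by \citet{VVS10} to obtain allocation rules that extend from a sample to new arrivals. For us, the key feature is that the penalty absorbs the squared increments, so that no bound on $q^n$ is needed.

We measure the violation of the two constraints by
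\[
\mathcal E(\kappa)=\TV(\mu\kappa,\nu)^2+(\E_\kappa\ell-\beta)_+^2 .
\]

\begin{thm}\label{thm:sa}
For all $\mu,\nu,\ell,\beta$ and every $R\ge1$,
\[
\E\,\mathcal E(\hat\kappa)\le\frac{8R^2}N+8\big(V_R(\ell)-\beta\big)_+^2 .
\]
\end{thm}

\begin{proof}
Let $q^*$ attain $V_R(\ell)$, and let $\Delta=(V_R(\ell)-\beta)_+$. Write $\ell^n=\ell(X^n,\cdot)$, $p_n=q^n(X^n,\cdot)$, $p^*_n=q^*(X^n,\cdot)$ and $W_n=\|\psi^n\|^2+(\zeta^n)^2$. Since $\|p_n-1\|^2+1=\|p_n\|^2$, the updates (\ref{eq:sa2})--(\ref{eq:sa3}) give
\[
W_n\le W_{n-1}+2\langle\psi^{n-1},p_n-1\rangle+2\zeta^{n-1}(\langle\ell^n,p_n\rangle-\beta)+\|p_n\|^2 .
\]
By (\ref{eq:sa1}), $p_n$ minimizes $\langle\zeta^{n-1}\ell^n+\psi^{n-1},p\rangle+\|p\|^2$ over $p\in\mathcal D$. Comparing with $p^*_n$ yields
\[
W_n+\|p_n\|^2\le W_{n-1}+2\langle\psi^{n-1},p^*_n-1\rangle+2\zeta^{n-1}(\langle\ell^n,p^*_n\rangle-\beta)+2\|p^*_n\|^2 .
\]
The point $X^n$ is independent of $(\zeta^{n-1},\psi^{n-1})$, and $q^*$ has the correct marginals. Hence
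\[
\E W_n+\E\|p_n\|^2\le\E W_{n-1}+2\Delta\,\E\zeta^{n-1}+2R^2 .
\]
Let $S=\max_{n\le N}\big(\E W_n+\sum_{i\le n}\E\|p_i\|^2\big)$. Summing, and using $\E\zeta^{n-1}\le\sqrt S$, we get $S\le2N\Delta\sqrt S+2NR^2$. Therefore $S\le4N^2\Delta^2+4NR^2$.

Let $g$ be the density of $\mu\hat\kappa$ with respect to $\nu$. Summing (\ref{eq:sa2})--(\ref{eq:sa3}) gives
\[
N(g-1)=\psi^N-M,\qquad N(\E_{\hat\kappa}\ell-\beta)\le\zeta^N-M',
\]
where $M$ and $M'$ are the sums of $p_n$ and of $\langle\ell^n,p_n\rangle$, each term centered at its conditional mean given $X^1,\dots,X^{n-1}$. Martingale increments are orthogonal, so
\[
\E\|M\|^2+\E(M')^2\le\sum_n\E\big(\|p_n-1\|^2+1\big)=\sum_n\E\|p_n\|^2.
\]
Since $\TV(\mu\hat\kappa,\nu)\le\|g-1\|$, we conclude that $N^2\,\E\,\mathcal E(\hat\kappa)\le2S$.
\end{proof}

The complete procedure sets
\begin{equation}\label{eq:params}
\beta=1-\alpha+\eps/2,\qquad R=\delta\sqrt N/20,
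\end{equation}
computes $\hat t$ from (\ref{eq:that}), and runs (\ref{eq:sa1})--(\ref{eq:sa3}) with $\ell=\ell_{\hat t}$. If $R\ge3$, Proposition~\ref{prop:that} and Theorem~\ref{thm:sa} give
\begin{equation}\label{eq:combined}
\E\,\mathcal E(\hat\kappa)\le\frac{8R^2+4}{N}\le\frac{9\delta^2}{400},\qquad\text{and hence}\qquad P\big(\mathcal E(\hat\kappa)>\delta^2/4\big)\le0.09 .
\end{equation}
The procedure does not use $h$ or $\Lambda_h$, and the guarantee (\ref{eq:combined}) holds for every cost. Ladders enter only when we ask how close $\hat t$ is to $t^*$.

\subsection{Computation with continuous targets}

If $\nu$ has $K$ atoms, then testing whether $\hat V_R(\ell_t)\le\beta$ is a convex quadratic program in $NK$ variables, and $\hat t$ is found by bisection over the $NK$ observed costs. Each SA step takes $\mathcal O(K\log K)$ operations, since $\phi^n(X^n)$ can be found by sorting.

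Now suppose that we have only a sampler for $\nu$. We compute $\hat t$ with $\nu$ replaced by the empirical distribution $\nu^N$ of $N$ draws. Then, each time a point $x$ is to be assigned, we draw a \emph{fresh} empirical distribution $\tilde\nu^N$ of $N$ targets, run the SA recursion on the stored second sample with target $\tilde\nu^N$, and assign $x$ by the resulting rule. This takes $\mathcal O(N^2\log N)$ operations and no new samples from $\mu$. It defines a rule $\bar\kappa$, namely the average of $\hat\kappa$ over $\tilde\nu^N$. Because the targets are redrawn, the output is close to $\nu$ itself in total variation, even when $\nu$ has no atoms.

\begin{prop}\label{prop:sampled}
With $\beta$ as in (\ref{eq:params}) and $R=\delta\sqrt N/120$, this procedure attains the upper bound of Theorem~\ref{thm:main}, with a larger universal constant.
\end{prop}

\section{Application: geographical partitioning}\label{sec:app}

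We now let $\mathcal X=\mathcal Y$ be a territory and $c$ a travel cost. Theorem~\ref{thm:main} reduces the statistical problem to counting ladders. In some examples we use the cost $\max\{\operatorname{dist}(x,y),t_0\}$, which treats all trips shorter than $t_0>0$ as equally good. This excludes the ladders formed by placing every facility exactly on top of a customer. The following counts are proved in the Appendix.

\begin{prop}\label{prop:examples}
\begin{enumerate}
\item[(a)] If $c$ is a metric, then for every $L$, $\Lambda_h(L)$ is the largest number of points at pairwise distances greater than $h$.
\item[(b)] Let $\mathcal X$ be a connected road network (a finite metric graph) with $J$ edges and total length $B$. Let $c=\max\{\operatorname{dist},t_0\}$, where $\operatorname{dist}$ is shortest-path distance and $0<t_0<\operatorname{diam}\mathcal X$. Then $L\le\Lambda_0(L)\le(2J+B/t_0)L$.
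\item[(c)] If $\mathcal X=[0,1]^2$ and $c=\max\{\|x-y\|_p,t_0\}$, with $p\in\{1,2\}$ and $0\le t_0\le1$, then $\Lambda_0(1)=\infty$.
\item[(d)] If $\mathcal X=\R$ and $c(x,y)=x+y$, then $\Lambda_0(L)=L$.
\end{enumerate}
\end{prop}

Table~\ref{tab:rates} lists the consequences. It includes the additive cost of part (d), which is the classical best-case Value-at-Risk problem.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & Order of $N^*(\eps,\delta)$ & Rate $\eps_N$ for $K=\infty$\\
\hline
Unit square, Euclidean distance, small $h>0$ & $\min\{K,h^{-2}\}/\delta^2$ & $N^{-1/2}$\\
Road network as in (b), $h=0$ & $\min\{K,\eps^{-1}\}/\delta^2$ & $N^{-1/3}$\\
Sum of two risks, $h=0$ & $\min\{K,\eps^{-1}\}/\delta^2$ & $N^{-1/3}$\\
Unit square as in (c), $h=0$ & $K/\delta^2$ & none\\
\hline
\end{tabular}
\caption{Sample complexity for fixed $\alpha$, $K\ge4$ and small $\delta\le\eps$. Constants in the second row depend on the network and on $t_0$.}\label{tab:rates}
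\end{table}

For every cost, $\mathcal O(K/\delta^2)$ samples suffice in the semidiscrete problem, with no density conditions. In the planar examples of Zhu and Ryzhov, this dependence on $K$ cannot be improved uniformly over the marginals. On a road network, however, the sample size stops growing once there are about $1/\eps$ facilities.

The picture for means is different. If $c$ is a metric bounded by one, then (\ref{eq:margin}) for a transposition, together with the triangle inequality, gives $c(x_i,x_j)\ge\gamma$. Conversely, any $\gamma$-separated set satisfies (\ref{eq:margin}) with $y_i=x_i$. So $D$ is a packing number. If it grows as $\gamma^{-d}$ for a real $d>0$, then Theorem~\ref{thm:mean} and monotonicity in the tolerances give the rate $N^{-1/(d+2)}$. A continuum of rates is therefore possible for means, and the trichotomy is a feature of the quantile objective.

\section{Conclusion}

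The number of samples needed to learn a quantile-optimal plan is governed by the ladders of the cost. Discreteness of one marginal is one way to keep ladders small, but it is not necessary: whenever a distribution-free guarantee is possible at all, one procedure attains it with the optimal order of samples. Randomization, introduced by Zhu and Ryzhov to break ties, has a statistical role here, since spreading each customer over many targets is what protects the marginal from sampling error.

Our criterion is near-optimality and near-feasibility. We do not claim convergence to one distinguished optimal plan, and a particular pair of marginals may be easier than the worst case. We have not optimized the numerical constants or the dependence on small $\alpha$, and we leave open the exact sample complexity when $\delta$ is much larger than $\eps$.

\section{Appendix: proofs}

This section contains the proofs that were deferred from the main text.

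\subsection{Proof of Theorem \ref{thm:main}}

Write $L=\lceil1/\eps\rceil$.

\medskip\noindent\textit{Upper bound.} We may assume $\Lambda<\infty$. Run the procedure with parameters (\ref{eq:params}) on two samples of size $N=\lceil720^2\Lambda/\delta^2\rceil$. If $K<\infty$, restrict $\mathcal Y$ to the support of $\nu$, which does not change $t^*$. By Proposition~\ref{prop:growth} and the distinctness of the $y_i$, every ladder with $8L$ levels then has size at most $8\Lambda$. Moreover, $R/3\ge12\sqrt\Lambda\ge4\sqrt{8\Lambda+1}$.

For any $t>t^*$, some plan has $P_\pi(c>t)\le1-\alpha$. By Theorem~\ref{thm:spread}(a),
\begin{equation}\label{eq:Vbound}
V_{12\sqrt\Lambda}(\ell_{t+h})\le1-\alpha+\eps/4 .
\end{equation}
Since $R/\sqrt N\le\eps/20$, Proposition~\ref{prop:that} with $z=\eps/5$ gives $P(\hat t>t+h)\le e^{-2N\eps^2/25}\le0.01$. Letting $t\downarrow t^*$, we obtain $P(\hat t>t^*+h)\le0.01$. Together with (\ref{eq:combined}), this shows that, with probability at least $0.9$,
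\[
\hat t\le t^*+h,\qquad\TV(\mu\hat\kappa,\nu)\le\delta/2,\qquad P_{\hat\kappa}(c>\hat t)\le\beta+\delta/2\le1-\alpha+\eps .
\]
These inequalities imply (\ref{eq:success}).

\medskip\noindent\textit{Lower bound, Step 1: correcting the marginals.} We begin with an observation about the family (\ref{eq:family}), which is also used for Theorem~\ref{thm:mean}. Suppose that $\TV(\mu_v,\bar\mu)\le2w\theta$ and $\TV(\mu_v\kappa,\nu)\le\delta$. Then there is $\pi\in\Pi(\bar\mu,\nu)$ with
\begin{equation}\label{eq:correct}
\TV(\pi,\mu_v\otimes\kappa)\le\xi,\qquad\TV(\pi,\bar\mu\otimes\kappa)\le\xi,\qquad\text{where }\xi=4w\theta+\delta .
\end{equation}
Indeed, $\bar\mu\otimes\kappa$ is within $2w\theta$ of $\mu_v\otimes\kappa$, so its second marginal is within $2w\theta+\delta$ of $\nu$. By maximal coupling, we can give $Y$ the distribution $\nu$ by changing it with probability at most $2w\theta+\delta$.

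\medskip\noindent\textit{Step 2: the instance.} Let $L'=\lfloor\alpha/(50000\,\eps)\rfloor\ge20$. Proposition~\ref{prop:growth} gives $\Lambda_h(L')\ge4$. Let $m\ge2$ be any integer with $m+2\le\min\{K,\Lambda_h(L')\}$. Take a ladder with $m+2$ pairs, $L'$ levels and threshold $t$, and sort it by level. Let $x_0$ be the $x$-coordinate of the first pair and $y_0$ the $y$-coordinate of the last pair. Number the other pairs $1,\dots,m$. By (\ref{eq:ladder}),
\begin{equation}\label{eq:isolated}
c(x_0,y_j)>t+h\quad\text{and}\quad c(x_j,y_0)>t+h\qquad\text{for }j=0,\dots,m .
\end{equation}
Use the family (\ref{eq:family}) with $w=\alpha+2000\delta<1$ and $\theta=1000\delta/w\le1$. The target has at most $K$ atoms, and $\xi=4001\delta$.

Given a procedure with $N\le m/\theta^2$, take $v$ from Lemma~\ref{lem:diag}. Some plan in $\Pi(\mu_v,\nu)$ puts mass $w\min\{v_i,1/m\}$ on each pair $(x_i,y_i)$, $i\ge1$. These masses add up to at least $w-2w\theta=\alpha$. Therefore $t^*\le t$ for this instance.

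\medskip\noindent\textit{Step 3: successful rules are nearly diagonal.} Suppose that $\kappa$ satisfies (\ref{eq:success}) for $(\mu_v,\nu)$, so that $P_\kappa(c\le t+h)\ge\alpha-\eps$. Take $\pi$ from (\ref{eq:correct}) and let $\pi'$ be its restriction to $\{c\le t+h\}$. By (\ref{eq:ladder}) and (\ref{eq:isolated}), $\pi'$ charges only pairs $(x_i,y_j)$ with $i,j\ge1$ and either $i=j$ or $r_i\ge r_j+1$. Write its total mass as $w-b$. Then
\[
0\le b\le2000\delta+\eps+\xi\le6002\,\eps .
\]
Each marginal of $\pi'$ is obtained from the vector $(w/m,\dots,w/m)$ by removing total mass $b$. Consequently,
\[
\sum_{i\ne j}\pi'(x_i,y_j)\le\sum_{i,j}(r_i-r_j)\,\pi'(x_i,y_j)\le(L'-1)b .
\]
Thus $\sum_{i\ge1}\pi(x_i,y_i)\ge w-L'b$. Using (\ref{eq:correct}) again,
\[
w\diag(\kappa)\ge w-L'b-\xi\ge w-10003\,L'\eps\ge3w/4 .
\]

\medskip\noindent\textit{Step 4: conclusion.} If $\hat\kappa$ were successful and also satisfied (\ref{eq:diag}), we would have $\delta\ge\frac{1000\delta}{160}\cdot\frac14>\delta$. So the procedure fails with probability at least $\frac12$, and
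\[
N^*(\eps,\delta)>m/\theta^2\ge10^{-6}\alpha^2m/\delta^2 .
\]
Finally, $\lceil L/L'\rceil\le3\cdot10^5/\alpha$, so Proposition~\ref{prop:growth} gives $\min\{K,\Lambda_h(L')\}\ge\alpha\Lambda/(3\cdot10^5)$. If this minimum is finite, we can take $m$ to be at least half of it. Otherwise, $m$ can be arbitrarily large. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

\noindent\textit{Upper bound.} Let $D=D((1-\eta)\eps)<\infty$, $N=\lceil240^2D/(\eta\delta)^2\rceil$ and $R=\delta\sqrt N/20$, so that $R/3\ge4\sqrt D/\eta$. Apply Theorem~\ref{thm:spread}(b) with $\eta/2$ and $(1-\eta/2)\eps$ in place of $\eta$ and $\eps$. Since $(1-\eta/2)^2\ge1-\eta$, we obtain
\[
V_{R/3}(c)\le\inf_\pi\E_\pi c+(1-\eta/2)\eps .
\]
Compute $\beta=\hat V_R(c)$ from the first sample, and run SA with $\ell=c$ on the second. Proposition~\ref{prop:saa} gives $\E(V_R(c)-\beta)_+^2\le1/(2N)$, so (\ref{eq:combined}) holds. It also gives $\beta\le V_{R/3}(c)+\delta/20+\delta/5$ with probability at least $0.99$. Hence, with probability at least $0.9$, we have $\TV(\mu\hat\kappa,\nu)\le\delta$ and $\E_{\hat\kappa}c\le V_{R/3}(c)+\delta\le\inf_\pi\E_\pi c+\eps$.

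\medskip\noindent\textit{Lower bound.} Let $\gamma=(1+\eta)\eps$. There is nothing to prove unless $D(\gamma)>6/\eta$. Take any $m\ge6/\eta$ pairs satisfying (\ref{eq:margin}). Transpositions show that $\gamma\le1$, that the $x_i$ are distinct, and that the $y_i$ are distinct. Use the family (\ref{eq:family}) with $w=1$ and $\theta=1000\delta/\eta\le1$. Then $\xi=4\theta+\delta\le\eta\eps/6$.

Given a procedure with $N\le m/\theta^2$, take $v$ from Lemma~\ref{lem:diag}, and put $\bar c=\frac1m\sum_ic(x_i,y_i)$. The optimal expected cost for $(\mu_v,\nu)$ is at most $\bar c+2\theta$. If $\kappa$ is successful, the plan $\pi$ from (\ref{eq:correct}) therefore satisfies $\E_\pi c\le\bar c+\eps+2\xi$. By Birkhoff's theorem, $\pi$ is a mixture of permutations, so (\ref{eq:margin}) gives
\[
\E_\pi c\ge\bar c+\gamma\Big(1-\sum_i\pi(x_i,y_i)\Big).
\]
Combining these bounds with (\ref{eq:correct}),
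\[
\diag(\kappa)\ge1-\frac{\eps+2\xi}{\gamma}-\xi\ge\frac{\eta\eps-3\xi}{(1+\eta)\eps}\ge\frac\eta3 .
\]
Then (\ref{eq:diag}) would imply $\TV(\mu_v\kappa,\nu)\ge\theta\eta/960>\delta$. The procedure thus fails with probability at least $\frac12$, and $N^*_{\rm mean}(\eps,\delta)>m/\theta^2=10^{-6}\eta^2m/\delta^2$. \qed

\subsection{Proof of Lemma \ref{lem:diag}}

We use two standard facts about a Dirichlet vector $v$ with parameters $a_1,\dots,a_m$ and $A=\sum_ia_i$. First, for $f\in\R^m$,
\begin{equation}\label{eq:dirvar}
\operatorname{Var}\Big(\sum_iv_if_i\Big)=\frac1{A+1}\min_{z\in\R}\sum_i\frac{a_i}A(f_i-z)^2 .
\end{equation}
Second, if all $a_i\ge1$, then $v$ is log-concave, and so is every affine function of $v$. A real log-concave random variable with standard deviation $\sigma>0$ has a density bounded by $1/\sigma$ \citep[Lemma~5.5]{LV07}.

Draw $v$ from the Dirichlet prior with all parameters equal to $\theta^{-2}$, and let $A_0=m/\theta^2$. Then $\operatorname{Var}(v_i)\le\theta^2/m^2$, so $\E\TV(\mu_v,\bar\mu)\le w\theta/2$. Hence $\TV(\mu_v,\bar\mu)\le2w\theta$ with probability at least $\frac34$.

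Now condition on the sample and on the procedure's randomness. This fixes $\kappa_{ij}=\hat\kappa(x_i,\{y_j\})$. The posterior of $v$ is Dirichlet with $a_i\ge\theta^{-2}\ge1$ and $A\le A_0+N\le2A_0$. In particular, $a_i/A\ge1/(2m)$ and $A+1\le3A_0$. For $j=1,\dots,m$, let $\sigma_j$ be the posterior standard deviation of
\[
Z_j=\mu_v\hat\kappa(\{y_j\})=(1-w)\kappa_{0j}+w\sum_{i=1}^mv_i\kappa_{ij},
\]
and let $\bar\kappa_j=\frac1m\sum_{i=1}^m\kappa_{ij}$. By (\ref{eq:dirvar}),
\[
\sigma_j^2\ge\frac{w^2}{6mA_0}\sum_{i=1}^m(\kappa_{ij}-\bar\kappa_j)^2\ge\frac{w^2\theta^2}{6m^2}(\kappa_{jj}-\bar\kappa_j)^2 .
\]
Since $\sum_j\bar\kappa_j\le1$, it follows that $\sum_j\sigma_j\ge\frac{w\theta}{\sqrt6}\big(\diag(\hat\kappa)-\frac1m\big)$.

By the density bound, the event $|Z_j-w/m|<\sigma_j/16$ has posterior probability at most $\frac18$ for each $j$. By Markov's inequality, with posterior probability at least $\frac34$, the indices for which it occurs account for at most half of $\sum_j\sigma_j$. In that case,
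\[
\TV(\mu_v\hat\kappa,\nu)\ge\frac12\sum_j\Big|Z_j-\frac wm\Big|\ge\frac1{64}\sum_j\sigma_j ,
\]
which implies (\ref{eq:diag}) because $64\sqrt6<160$.

Under the joint distribution of $v$ and the data, (\ref{eq:diag}) and $\TV(\mu_v,\bar\mu)\le2w\theta$ therefore hold together with probability at least $\frac12$. The same must be true conditionally on some value of $v$. \qed

\subsection{Proof of Proposition \ref{prop:saa}}

The feasible set in (\ref{eq:saa}) does not depend on the sample, and changing one $X^n$ changes the objective by at most $1/N$. The tail bounds thus follow from the bounded differences inequality \citep{Mc89}.

For fixed $\phi\in L^2(\mu)$ and $\psi\in L^2(\nu)$, formula (\ref{eq:dual}) for $(\mu^N,\nu)$ gives
\[
\hat V_R(\ell)\ge\int\phi\,d\mu^N+\int\psi\,d\nu-R\,\|(\phi+\psi-\ell)_+\|_{L^2(\mu^N\otimes\nu)} .
\]
Take expectations, apply Jensen's inequality to the norm, and maximize over $\phi,\psi$. This proves $\E\hat V_R(\ell)\ge V_R(\ell)$.

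For the upper bound, let $r=R/3\ge1$, let $q$ attain $V_r(\ell)$, and put $p_n=q(X^n,\cdot)$ and $g=\frac1N\sum_np_n$. Then $\E\|p_n\|^2\le r^2$ and $\E\|g-1\|^2\le r^2/N$. Consider the four events
\begin{gather*}
\frac1N\sum_n\|p_n\|^2\le4r^2,\qquad\|g-1\|^2\le\frac{4r^2}N,\\
\frac1N\sum_n\langle\ell(X^n,\cdot),p_n\rangle\le V_r(\ell)+\frac1{\sqrt N},\qquad\E\hat V_R(\ell)\le\hat V_R(\ell)+\frac1{\sqrt N}.
\end{gather*}
The first two fail with probability at most $\frac14$ each, by Markov's inequality. The last two fail with probability at most $e^{-2}$ each, by bounded differences. Since $\frac12+2e^{-2}<1$, there is a sample for which all four hold.

For this sample, we correct the second marginal by the rounding scheme of \citet{AWR17}. Let $\tau=\int(1-g)_+\,d\nu\le\frac12\|g-1\|\le r/\sqrt N$, and define
\[
p_n'=\frac{p_n}{\max\{1,g\}},\qquad f_n=1-\langle p_n',1\rangle\in[0,1],\qquad p_n''=p_n'+\frac{f_n(1-g)_+}{\tau},
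\]
with $p''_n=p_n$ if $\tau=0$. Since $\frac1N\sum_nf_n=\tau$, we have $p''_n\in\mathcal D$ and $\frac1N\sum_np''_n=\min\{g,1\}+(1-g)_+=1$. Both $f_n$ and $(1-g)_+$ lie in $[0,1]$ and have average $\tau$, so $\frac1N\sum_n\|p_n''-p_n'\|^2\le1$. It follows that $\frac1N\sum_n\|p_n''\|^2\le(2r+1)^2\le R^2$, and $(p''_n)$ is feasible for (\ref{eq:saa}). The added mass is $\tau$, so its objective value exceeds that of $(p_n)$ by at most $\tau$. Therefore
\[
\E\hat V_R(\ell)\le V_r(\ell)+\frac{r+2}{\sqrt N}\le V_{R/3}(\ell)+\frac R{\sqrt N},
\]
as required. \qed

\subsection{Proof of Proposition \ref{prop:sampled}}

Take $N=\lceil12960^2\Lambda/\delta^2\rceil$, so that $R/9\ge12\sqrt\Lambda$. The definition of $V_R$ is symmetric in the two marginals, so Proposition~\ref{prop:saa} also applies to sampling from $\nu$. Applying it to each marginal in turn gives
\[
V_R(\ell)\le\E V_R(\ell;\mu^N,\nu^N)\le V_{R/9}(\ell)+\frac{4R}{3\sqrt N}.
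\]
The variable $V_R(\ell;\mu^N,\nu^N)$ changes by at most $1/N$ when one of the $2N$ sample points changes, so its tails are bounded by $e^{-Nz^2}$. The proof of Proposition~\ref{prop:that} now shows that $\Delta=(V_R(\ell_{\hat t})-\beta)_+$ satisfies $\E\Delta^2\le1/N$. Together with (\ref{eq:Vbound}) and $4R/(3\sqrt N)\le\eps/20$, it also shows that $P(\hat t>t^*+h)\le e^{-N\eps^2/25}\le0.01$.

Next, let $Z=V_{3R}(\ell_{\hat t};\mu,\tilde\nu^N)$. Conditionally on $\hat t$, Proposition~\ref{prop:saa} shows that $Z$ has mean at most $\beta+\Delta+3R/\sqrt N$, and that its excess over this mean has second moment at most $1/(2N)$. Thus
\[
\E(Z-\beta)_+^2\le3\Big(\frac1N+\frac{9R^2}N+\frac1{2N}\Big)\le\frac{28R^2}N .
\]
Apply Theorem~\ref{thm:sa} with target $\tilde\nu^N$ and radius $3R$. The expected value of $\mathcal E(\hat\kappa)$, measured against $\tilde\nu^N$, is at most $(72+224)R^2/N$.

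The functional $\mathcal E$ is jointly convex in the rule and the target, and $\E\tilde\nu^N=\nu$. Averaging over $\tilde\nu^N$ therefore gives $\E\,\mathcal E(\bar\kappa)\le300R^2/N=\delta^2/48$, now measured against $\nu$. Hence $P(\mathcal E(\bar\kappa)>\delta^2/4)\le\frac1{12}<0.09$, and we conclude as in the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

(a) Consider two pairs of a ladder, indexed so that $r_i\le r_j$. Then $c(x_i,x_j)\ge c(x_i,y_j)-c(x_j,y_j)>h$. Conversely, points at pairwise distances greater than $h$ form a one-level ladder with $y_i=x_i$ and $t=0$.

(b) Parametrize a shortest path of length greater than $t_0$ by arc length. For small $z>0$, the points $x_i=iz$ and $y_i=t_0+iz$, with $r_i=i$ for $i=1,\dots,L$, form a ladder with $t=t_0$. This gives the lower bound.

For the upper bound, Proposition~\ref{prop:growth} reduces us to one-level ladders. Such a ladder has $t\ge t_0$, and the closed ball of radius $t$ around $y_j$ contains $x_j$ but no other $x_i$. Order the $x_i$ that lie on a given edge, and suppose that $x_j$ has neighbors $x^-$ and $x^+$ on both sides. A shortest path from $y_j$ to $x_j$ stays in the ball, so it avoids $x^\pm$. Hence $y_j$ lies on the segment between $x^-$ and $x^+$, and this segment has length greater than $2t_0$. The interiors of these segments cover each point of the edge at most twice. An edge of length $l$ therefore contains at most $2+l/t_0$ of the $x_i$, and we sum over the edges.

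(c) For any distinct $z_1,\dots,z_m\in[0,1]$, the pairs $x_i=(0,z_i)$, $y_i=(t_0,z_i)$ form a one-level ladder with $t=t_0$.

(d) Two pairs on the same level would give $2t<(x_i+y_j)+(x_j+y_i)\le2t$, so $\Lambda_0(L)\le L$. Equality is attained by $x_i=-i$, $y_i=i$, $r_i=i$ and $t=0$. \qed

\end{document}
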